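\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loc}{\mathrm{local}}
\newcommand{\glo}{\mathrm{global}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Sum}{sum}

\title{FedAvg with Unbounded Local Work:\\ Nearly Tight Round Complexity for Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) runs many local steps in order to communicate less. The neural tangent kernel (NTK) analysis of Huang, Li, Song and Yang shows that it fits $n$ samples with a wide two-layer ReLU network. That analysis divides the step size by the number $K$ of local steps, so local steps bring no gain, and its round bound is polynomial in $n$.

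This paper treats an arbitrary $K$ with a step size that does not depend on $K$. Let $N$ be the number of clients and $\lambda$ the least NTK eigenvalue. For every partition of the data we prove linear convergence and determine the exponent up to a constant factor. The required width is $\wt O(n^2/\lambda^4)$, whatever $K$ and $N$ are. For arbitrary inputs and labels that are split among the clients at random, we prove that $O(N\lambda^{-2}\epsilon^{-1}\log^2 n)$ rounds reduce the training loss by a factor $\epsilon$, at width $\wt O(n^2\lambda^{-7}\epsilon^{-3})$. For constant $\lambda$ this round bound is tight for FedAvg up to logarithms. If the partition is adversarial or the local work is bounded, $\Omega(n)$ rounds can be necessary.
\end{abstract}

\section{Introduction}

In federated learning, $N$ clients train one model while each keeps its own data. The standard method is FedAvg \cite{mmr+17}. In every round each client takes $K$ gradient steps on its own loss, and a server averages the results. Communication is the scarce resource, so the main measure of cost is the number of rounds.

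Huang, Li, Song and Yang \cite{hlsy21} analyzed FedAvg on two-layer ReLU networks. Let $n$ be the number of samples, and let $\lambda$ and $\kappa$ be the least eigenvalue and the condition number of the NTK matrix. Their main theorem takes width $\wt\Omega(n^4/\lambda^4)$ and local step size $O(\lambda/(\kappa Kn^2))$, and it gives $\wt O(N\kappa n^2/\lambda^2)$ rounds. With this step size a whole round is a small perturbation of one centralized gradient step. The bound therefore does not improve with $K$, and it is the same for all partitions of the data. This leaves a basic question.
\begin{center}
\textit{How many rounds does FedAvg need on a ReLU network\\ when the clients may work as long as they like?}
\end{center}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Partition & Local work $\eta_\loc K$ & Width & Rounds\\
\midrule
\cite{hlsy21} & any & $O(\lambda/(\kappa n^2))$ & $n^4/\lambda^4$ & $N\kappa n^2/\lambda^2$\\
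Theorem~\ref{thm:any} & any & any & $n^2/\lambda^4$ & $N/(\eta_\glo\mu)$\\
Theorem~\ref{thm:any} & any equal shares & $K/(3\Lambda)$, any $K$ & $n^2/\lambda^4$ & $n/\lambda$\\
Theorem~\ref{thm:random} & random & at least $1$ & $n^2/(\lambda^7\epsilon^3)$ & $N/(\lambda^2\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Width and rounds that suffice to reduce the loss by a factor $\epsilon$, with logarithms omitted. The network, the initialization and the algorithm are the same in all rows. The quantities $\mu$ and $\Lambda$ are defined in Section~\ref{sec:ntk}.}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We prove linear convergence for every $K$, with a step size of the order of the stability limit of the local problems. The exponent is a generalized eigenvalue that depends on the partition and on $K$, and it is correct up to a constant on every instance. The width depends on neither $K$ nor $N$. In the parameter range of \cite{hlsy21} we recover their inequality at a smaller width.
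\item For a random partition we prove a round bound in which $n$ appears only inside a logarithm. The inputs and labels are arbitrary, the partition is drawn once, and the algorithm has no drift correction.
\item We prove lower bounds. The factor $N/\epsilon$ in the second result is necessary, and so are both the random partition and the long local phase.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the model. The theorems are in Section~\ref{sec:results}. Sections~\ref{sec:overview} and~\ref{sec:sketch} explain the method, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Federated learning with wide networks.}
The closest work is \cite{hlsy21}. Yue et al.\ \cite{yjp+22} follow its analysis under further assumptions, again with a step size proportional to $1/K$, and Liu et al.\ \cite{llz+23} treat partial participation. Deng, Kamani and Mahdavi \cite{dkm22} consider deep ReLU networks, with a step size proportional to $1/K$ and a width of degree $16$ in the local sample size. They state a rate $e^{-\Omega(T)}$ after $T$ rounds. In our model, Theorem~\ref{thm:lower} shows that the constant in such an exponent must depend on $n$. Song et al.\ \cite{skz+23} obtain linear convergence for a different architecture, in which a layer of width $n$ is followed by narrower layers. Jian and Liu \cite{jl25} work at sufficiently large width, and their contraction factor requires $\eta_\loc K$ to be small.

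\paragraph{Local steps in linear and convex models.}
Long local phases have been analyzed for convex losses with a common minimizer \cite{zl19}, for overparameterized linear models \cite{zvm24}, and for kernel regression \cite{sxy21}. The linear recursion of Section~\ref{sec:ntk} is known; see Su, Xu and Yang \cite{sxy21}. The similarity of local Hessians under random sampling underlies DANE \cite{ssz14} and statistical preconditioning \cite{hxb+20}, and random partitions are also used in block Kaczmarz methods \cite{nt14}. We borrow this idea. DANE and its successors supply the global gradient to the local solver, which FedAvg does not do.

\paragraph{Centralized training.}
The NTK is due to \cite{jgh18}. For our network, the width $n^6/\lambda^4$ of \cite{dzps19} was reduced to $n^4/\lambda^4$ in \cite{sy19}. Oymak and Soltanolkotabi \cite{os20} need width $n\|X\|^6/\lambda^4$, where $X$ is the data matrix. We follow them in controlling the Jacobian in operator norm. Munteanu et al.\ \cite{mosw22} reach $n^2/\lambda^2$ by coupling the initial weights and removing the output normalization. Corollary~\ref{cor:coupled} covers that setting. Momentum gives $\wt O(\sqrt\kappa)$ iterations \cite{wla21}, which can be of order $\sqrt n$ even when $\lambda$ is constant.

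\section{Problem Formulation}\label{sec:problem}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|z\|_G^2=z^\top Gz$. The letter $C$ denotes a sufficiently large absolute constant, and $\lesssim$ hides an absolute constant. There are $n\ge2$ samples $(x_i,y_i)\in\R^d\times[-1,1]$ with $\|x_i\|=1$. The matrix $X$ has rows $x_i^\top$, and
\[
\chi=\min\{n,\|X\|^6\}.
\]
Client $c\in[N]$ holds the indices $S_c$, where $N\le n$ and $S_1,\dots,S_N$ partition $[n]$. Empty sets are allowed. In a \emph{random partition}, each index goes to a uniformly random client, independently of everything else.

\subsection{Preliminaries}

\paragraph{Setup.} As in \cite{hlsy21}, let $\phi(z)=\max\{z,0\}$, $\phi'(z)=\one_{z\ge0}$, and
\[
f(u,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi(u_r^\top x),\qquad
L_c(u)=\frac12\sum_{i\in S_c}(f(u,x_i)-y_i)^2 .
\]
The initial weights $u_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent. Only $u\in\R^{md}$ is trained.

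\paragraph{Local update and aggregation.} Round $t$ sets $w_{0,c}=u(t)$ and computes
\[
w_{k+1,c}=w_{k,c}-\eta_\loc\nabla L_c(w_{k,c})\quad(0\le k<K),\qquad
u(t+1)=u(t)+\frac{\eta_\glo}N\sum_{c=1}^N(w_{K,c}-u(t)).
\]
We put $y(t)_i=f(u(t),x_i)$ and abbreviate $\eta=\eta_\loc$ and $\gamma=\eta_\glo/N$.

\subsection{NTK Analysis}\label{sec:ntk}

Let $\varphi_{ij}$ be the angle between $x_i$ and $x_j$. The NTK matrix is
\[
H^\infty_{ij}=\E_{w\sim\mathcal N(0,I)}\big[x_i^\top x_j\one_{w^\top x_i\ge0,\,w^\top x_j\ge0}\big]=\frac{(\pi-\varphi_{ij})\cos\varphi_{ij}}{2\pi}.
\]
We assume $\lambda=\lambda_{\min}(H^\infty)>0$ and put $\kappa=\|H^\infty\|/\lambda$. Note that $\lambda\le1/2$. In \cite{hlsy21} these symbols refer to the empirical kernel at initialization. By Lemma~\ref{lem:init} this changes them only by constant factors.

\begin{definition}
Let $D^\infty$ keep the entries of $H^\infty$ whose two indices belong to the same client, and be zero elsewhere. Put $\Lambda=\|D^\infty\|$. Let $\mu$ and $\nu$ be the smallest and largest eigenvalues of
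\[
\big(D^\infty+(\eta K)^{-1}I\big)^{-1}H^\infty .
\]
\end{definition}

Taking traces of the blocks gives $\Lambda\le\frac12\max_c|S_c|$. Also $\mu\ge\lambda/(\Lambda+(\eta K)^{-1})$.

For a linear model with kernel $H^\infty$, one round multiplies the residual by
\[
A_\infty=I-\gamma H^\infty P_\infty,\qquad P_\infty=\eta\sum_{k<K}(I-\eta D^\infty)^k .
\]
For $0<\eta h\le1$ and $k\ge1$, the number $p=\eta\sum_{j<k}(1-\eta h)^j=(1-(1-\eta h)^k)/h$ satisfies
\begin{equation}\label{eq:sandwich}
\max\{h,(\eta k)^{-1}\}\le p^{-1}\le h+(\eta k)^{-1},
\end{equation}
where the upper bound uses $(1-\eta h)^k\le(1+\eta kh)^{-1}$. So the least eigenvalue of $H^\infty P_\infty$ lies in $[\mu,2\mu]$.

\section{Our Results}\label{sec:results}

The first theorem holds for every partition and every amount of local work.

\begin{theorem}[Arbitrary partitions]\label{thm:any}
Let $\delta\in(0,1)$ and $m\ge C\lambda^{-4}n\chi\log^{15}(n/(\lambda\delta))$. With probability at least $1-\delta$, the following holds simultaneously for all partitions, all $K\ge1$, and all step sizes
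\[
0<\eta_\loc\le\frac1{3\Lambda},\qquad 0<\eta_\glo\le\max\Big\{1,\frac N{6\nu}\Big\}.
\]
For every $t\ge0$,
\begin{equation}\label{eq:main}
\|y-y(t)\|^2\le24\kappa\exp\Big(-\frac{\eta_\glo\,\mu\,t}{6N}\Big)\|y-y(0)\|^2 .
\end{equation}
If in addition $\eta_\glo\le1$ and $\eta_\loc K\le1/(250\Lambda\sqrt\kappa)$, then
\begin{equation}\label{eq:old}
\|y-y(t)\|^2\le\Big(1-\frac{\eta_\glo\eta_\loc\lambda K}{2N}\Big)^t\|y-y(0)\|^2 .
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is the conclusion of \cite{hlsy21}, here on a larger range of step sizes and with $n^4$ replaced by $n\chi\le n^2$, up to logarithms. For equal shares, $\eta_\loc=1/(3\Lambda)$ and $\eta_\glo=1$, inequality \eqref{eq:main} gives $O((n/\lambda)\log(\kappa/\epsilon))$ rounds for every $K$ and $N$.

For a random partition, long local phases remove the polynomial dependence on $n$.

\begin{theorem}[Random partitions]\label{thm:random}
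Let $\epsilon,\delta\in(0,1)$ and $m\ge C\lambda^{-7}\epsilon^{-3}n\chi\log^{18}(n/(\lambda\epsilon\delta))$. Draw a random partition, and take $\eta_\glo=1$, $\eta_\loc\le1/(3\Lambda)$ and any $K\ge1/\eta_\loc$. With probability at least $1-\delta$ over the initialization and the partition,
\[
\|y-y(t)\|^2\le\epsilon\|y-y(0)\|^2\qquad\text{for all}\quad t\ge\frac{CN\log^2(n/\delta)}{\lambda^2\epsilon}.
\]
\end{theorem}

The next theorem shows that further width cannot improve these round bounds.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $K$, $\eta_\loc\le1/(3\Lambda)$ and $\eta_\glo\le1$ be arbitrary functions of the inputs and the partition, and fix $t$. For all sufficiently large $m$, each inequality below holds with probability at least $c_0$.
\begin{enumerate}
\item[(i)] For all inputs and every partition there are labels such that
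$\|y-y(t)\|\ge\frac12\max\{1-2\eta_\glo\mu/N,\,0\}^t$.
\item[(ii)] Let $N\ge2$, let $q\ge32N$ divide $n$, and let $t\le q/16$. There are inputs with $\lambda=1/3$ such that, for a random partition and independent uniform labels in $\{\pm1\}$,
\[
\|y-y(t)\|^2\ge c_0(N/q)\|y-y(0)\|^2 .
\]
\item[(iii)] Let $N$ be even and divide $n$, and let $t\le n/8$. There are inputs with $\lambda=1/3$ and labels in $\{\pm1\}$ such that $\|y-y(t)\|^2\ge c_0\|y-y(0)\|^2$ in each of two cases: for a certain partition into equal shares and any $K$; and for any partition if $\eta_\loc K\le1/\Lambda$.
\end{enumerate}
\end{theorem}

Part (i) matches the exponent in \eqref{eq:main} up to a constant whenever $\eta_\glo\mu/N\le1/4$. Part (ii), with $q$ of order $N/\epsilon$, matches Theorem~\ref{thm:random} up to logarithms when $\lambda$ is constant. Part (iii) shows that Theorem~\ref{thm:random} needs both a random partition and long local phases.

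\section{Techniques Overview}\label{sec:overview}

The proof in \cite{hlsy21} rests on the fact that residuals hardly change during a round. For large $K$ this fails completely, because each client nearly interpolates its own data. The natural replacement is to compare a round with the linear map $A_\infty$. A direct comparison asks that the error of one round be below the spectral gap $\gamma\mu$, which can be as small as $\lambda/n$. This would cost further powers of $n$ in the width.

We ask only that the Jacobian move by $\sqrt\lambda$ divided by a polylogarithm. To make this enough, we separate two errors. The error in the \emph{predictions} is a Lipschitz function of the weights, so it acts as a target that moves more slowly than the iterate. The error in the \emph{gradients} is discontinuous, but it is small compared with the current update. Both are therefore controlled by the motion of the iterate, and we close this loop with a small-gain argument in the sense of \cite{z66}. The gain is logarithmic in the condition number, a phenomenon familiar from path-length bounds for quadratics \cite{gbr21}.

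For random partitions the spectral gap does not improve. Two other facts take its place. First, the initial residual is independent of the partition and so has little weight on the slow modes. This is a source condition, as in the theory of Landweber iteration \cite{ehn96}, and it gives decay like $N/t$ in a weak norm. Second, a round damps the directions in which the weak norm underestimates the loss, since all clients see these directions alike.

\section{Proof Sketch}\label{sec:sketch}

Let $J$ be the Jacobian at initialization and $H=JJ^\top$. Let $D$ and $P$ be the empirical counterparts of $D^\infty$ and $P_\infty$. Put $M=J^\top PJ$ and $v_t=u(t)-u(0)$.

\paragraph{One round.} Lemma~\ref{lem:round} leads to the identity
\[
v_{t+1}=v_t+\gamma M(\theta(v_t)-v_t)+\gamma(I+M)p_t .
\]
In the norm defined by $I+M$, the map $\theta$ has a small Lipschitz constant and $p_t$ is small relative to $M(I+M)^{-1}(\theta(v_t)-v_t)$. The main step is Claim~\ref{cla:cancel}, which says that the local residuals cannot cancel when they are summed over a round.

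\paragraph{All rounds.} We split $v_t$ into a sequence of small total variation and a sequence of small amplitude. This gives Theorem~\ref{thm:track}: the residual follows $(I-\gamma HP)^t(y-y(0))$ for all time, in the norm defined by $H^{-1}+P$. Theorem~\ref{thm:any} follows.

\paragraph{Random partitions.} The source condition comes from $\E D\preceq H/N+I$. The damping comes from a matrix Bernstein bound that treats all clients at once (Lemma~\ref{lem:partition}).

\section{Examples}\label{sec:examples}

\paragraph{Impact of $K$.} Suppose that the inputs of different clients are orthogonal. Then $D^\infty=H^\infty$ and $\nu\le1$. With $\eta_\loc=1/(3\Lambda)$ we have $\mu=1/(1+3\kappa/K)$. For $\eta_\glo=N/6$, Theorem~\ref{thm:any} gives $O((1+\kappa/K)\log(\kappa/\epsilon))$ rounds. The speedup is linear in $K$ up to $K=\kappa$.

\paragraph{Impact of the partition.} Let $x_i=(e_0+e_i)/\sqrt2$ for orthonormal $e_0,\dots,e_n$. Then
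\begin{equation}\label{eq:cluster}
H^\infty=\tfrac13I+\tfrac16\one\one^\top,\qquad\lambda=\tfrac13,\qquad\kappa=1+\tfrac n2 .
\end{equation}
Fix a small constant $\epsilon$. The bound of \cite{hlsy21} is $\wt O(Nn^3)$ rounds. If balanced labels are sorted into equal shares, FedAvg with $\eta_\loc=1/(3\Lambda)$ and $\eta_\glo=1$ needs $\wt\Theta(n)$ rounds on wide networks, for every $K$. If the same samples are split at random and $K\ge3\Lambda$, then $O(N\log^2n)$ rounds suffice.

\section{Discussion}\label{sec:discussion}

Local steps can reduce the communication of FedAvg on ReLU networks from linear to polylogarithmic in $n$, and whether they do depends on the partition. Several questions remain. We do not know whether the extra width factor $(\lambda\epsilon)^{-3}$ in Theorem~\ref{thm:random} is needed, and we have not shown that the power of $\lambda$ in its round bound is optimal. The lower bounds concern constant step sizes and sufficiently large width. The powers of the logarithms are not optimized. Stochastic local steps, partial participation and generalization are not treated.

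\appendix
\section*{Appendix}
\paragraph{Roadmap.} Appendix~\ref{app:tools} states the concentration inequalities. Appendices~\ref{app:conv}, \ref{app:random} and~\ref{app:lower} prove Theorems~\ref{thm:any}, \ref{thm:random} and~\ref{thm:lower}, respectively.

\section{Probability Tools}\label{app:tools}

\begin{lemma}[Matrix Bernstein, Theorem 1.6 in \cite{t12}]\label{lem:bernstein}
Let $Y_i$ be finitely many independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le\mathsf R$. Suppose that $\|\sum_i\E Y_iY_i^\top\|$ and $\|\sum_i\E Y_i^\top Y_i\|$ are at most $\mathsf v$. Then for $s>0$,
\[
\Pr\Big[\Big\|\sum_iY_i\Big\|\ge s\Big]\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\mathsf v+\mathsf Rs/3}\Big).
\]
\end{lemma}
In particular, for i.i.d.\ $n\times n$ matrices with $0\preceq U_r\preceq\mathsf RI$ and $\|\E U_r\|\le s$,
\begin{equation}\label{eq:chernoff}
\Pr\Big[\Big\|\frac1m\sum_{r=1}^mU_r-\E U_1\Big\|\ge\frac s2\Big]\le2n\exp\Big(-\frac{ms}{10\mathsf R}\Big).
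\end{equation}

\begin{lemma}[Bounded differences \cite{m89}]\label{lem:mcd}
Let $F$ be a function of independent variables that changes by at most $b_i$ when the $i$-th variable changes. Then $\Pr[F\ge\E F+s]\le\exp(-2s^2/\sum_ib_i^2)$ for $s>0$.
\end{lemma}

\section{Convergence with Arbitrarily Many Local Steps}\label{app:conv}

\subsection{Definitions}

Let $J(u)\in\R^{n\times md}$ have $(i,r)$ block $m^{-1/2}a_r\phi'(u_r^\top x_i)x_i^\top$. Put $J=J(u(0))$, $H=JJ^\top$ and $b=y-y(0)$. A subscript $c$ on a Jacobian selects the rows in $S_c$. We order the samples by client and set
\[
\bJ=\mathrm{diag}(J_1,\dots,J_N),\qquad D=\bJ\bJ^\top .
\]
For $V=(V^1,\dots,V^N)\in(\R^{md})^N$ let $\Sum(V)=\sum_cV^c$. Then $\Sum(\bJ^\top z)=J^\top z$, so $H\preceq ND$ by Cauchy--Schwarz. Also $\|D\|\le\|H\|\le n$.

\begin{definition}\label{def:stable}
The initialization is \emph{$(B,\beta)$-stable} if the following holds for every $\rho\in[0,\infty)^m$ with $\|\rho\|\le4B$. Every matrix $E\in\R^{n\times md}$ with blocks $m^{-1/2}s_{i,r}x_i^\top$, where $|s_{i,r}|\le\one_{|u_r(0)^\top x_i|\le\rho_r}$, has $\|E\|\le\beta$.
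\end{definition}

Fix an accuracy $\xi\in(0,1]$, a number $b_0>0$ and a large absolute constant $C_0$. Set
\[
\lambda_0=\frac\lambda2,\quad\ell=\log\frac{en}{\lambda_0\xi},\quad L=C_0\ell,\quad\sigma=\frac\xi{L^2},\quad\beta=\sigma\sqrt{\lambda_0},\quad B=\frac{Lb_0}{\sqrt{\lambda_0}} .
\]
In the deterministic arguments, the constants hidden by $\lesssim$ do not depend on $C_0$, which is chosen last.

\begin{assumption}\label{ass}
The initialization is $(B,\beta)$-stable, $H\succeq\lambda_0I$, $\|b\|\le b_0$ and $\eta\|D\|\le1/2$.
\end{assumption}

This assumption is in force in Appendices~\ref{app:local} and~\ref{app:tech} and in the rest of this subsection. It implies $D\succeq\lambda_0I$. Local steps after time $L/\lambda_0$ will turn out to be negligible, so we define
\[
\bar K=\min\Big\{K,\Big\lceil\frac L{\eta\lambda_0}\Big\rceil\Big\},\quad\tau=\eta\bar K,\quad Q=I-\eta D,\quad P_k=\eta\sum_{j<k}Q^j,\quad P=P_{\bar K}.
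\]
Then $\tau\le2L/\lambda_0$ and $\tau\beta^2\le2L^{-3}$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:P}
P^{-1}\succeq D,\qquad P^{-1}\succeq\tau^{-1}I,\qquad P^{-1}\preceq D+\tau^{-1}I .
\end{equation}
Put $M=J^\top PJ$, $A=I-\gamma HP$, $a=\gamma\lambda_{\min}(HP)$ and $J^+=J^\top H^{-1}$. We use the norms
\[
\|v\|_+=\|v\|_{I+M}\ \text{ on }\R^{md},\qquad\|z\|_*=\|z\|_{H^{-1}+P}\ \text{ on }\R^n .
\]
They satisfy $\|J^+z\|_+=\|z\|_*\le\sqrt{2/\lambda_0}\,\|z\|$. A function of $M$ has the same operator norm for $\|\cdot\|_+$ as for $\|\cdot\|$.

\paragraph{The extended system.} For $\|v\|,\|V\|\le B$ and $i\in S_c$, define
\begin{align*}
\Psi(v,V)_i&=f(u(0)+v+V^c,x_i)-y(0)_i-(J(v+V^c))_i,\\
\bE(v,V)&=\mathrm{diag}\big(J_c(u(0)+v+V^c)-J_c\big)_{c\in[N]}.
\end{align*}
For other arguments, first project $v$ and $V$ onto the balls of radius $B$. Then $\Psi(0,0)=0$, and for all arguments
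\begin{gather}
\|\Psi(v,V)-\Psi(v',V')\|\le\beta(\|v-v'\|+\|V-V'\|),\label{eq:S1}\\
\|\bE(v,V)^\top z\|\le\beta\|z\|,\qquad\|\Sum(\bE(v,V)^\top z)\|\le\beta\|z\|.\label{eq:S2}
\end{gather}
Since the projections are nonexpansive, it is enough to check this inside the balls. Take
\[
\rho_r=\|v_r\|+\|v'_r\|+\max_c\|V^c_r\|+\max_c\|V'^c_r\|,
\]
so that $\|\rho\|\le4B$. Derivatives and secant slopes of $\phi$ lie in $[0,1]$. At the points in question they equal $\phi'(u_r(0)^\top x_i)$ whenever $|u_r(0)^\top x_i|>\rho_r$. Hence the part of $\Psi(v,V)-\Psi(v',V')$ in $S_c$ is $E_c(v-v')+E_c(V^c-V'^c)$, where the $E_c$ are the row blocks of a single matrix $E$ as in Definition~\ref{def:stable}. This gives \eqref{eq:S1}. The diagonal blocks of $\bE(v,V)$ are also the row blocks of one such matrix $E$, and $\Sum(\bE(v,V)^\top z)=E^\top z$. This gives \eqref{eq:S2}.

A round started at $v$ is defined by $V_0=0$ and
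\begin{equation}\label{eq:local}
R_k=b-Jv-\bJ V_k-\Psi(v,V_k),\qquad V_{k+1}=V_k+\eta(\bJ+\bE(v,V_k))^\top R_k .
\end{equation}
It ends at $v+\gamma\Sum(V_K)$. Write $R(v)=R_0$, and let $v_0=0,v_1,\dots$ be the successive starting points. As long as all $v_t$ and $V_k$ have norm at most $B$, this system is exactly FedAvg, with $v_t=u(t)-u(0)$ and $R(v_t)=y-y(t)$.

\subsection{Convergence Result}

\begin{theorem}\label{thm:track}
Suppose that Assumption~\ref{ass} holds and $\gamma\lambda_{\max}(HP)\le1$. Then the extended system coincides with FedAvg, and for all $t\ge0$,
\[
\|y-y(t)-A^tb\|_*\le\xi(1-a/2)^t\|b\|_*,\qquad\|y-y(t)\|_*\le2(1-a/2)^t\|b\|_* .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Take $\Theta$ and $g$ from Lemma~\ref{lem:round}, and let $\theta(v)=J^+(b-\Theta(v))$. Then $g(v)=J(\theta(v)-v)$, and part (b) of that lemma gives
\[
v_{t+1}=v_t+\gamma M(\theta(v_t)-v_t)+\gamma(I+M)p_t,\qquad\|p_t\|_+\lesssim L\sigma\sqrt{\lambda_0}\,\|Pg(v_t)\| .
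\]
Put $\wt M=M(I+M)^{-1}$. Since $H\succeq\lambda_0I$ and $P\preceq\lambda_0^{-1}I$, every $w$ satisfies
\[
\sqrt{\lambda_0}\|PJw\|\le\min\{\|Mw\|,\|w\|_M\}.
\]
Split $w=(I+M)^{-1}w+\wt Mw$, and apply the first bound to the first part and the second bound to the second. This gives $\sqrt{\lambda_0}\|PJw\|\le\sqrt2\|\wt Mw\|_+$. With Lemma~\ref{lem:round}(a), we obtain an $\alpha\lesssim\xi/L$ such that
\begin{equation}\label{eq:alpha}
\|\theta(v)-\theta(v')\|_+\le\alpha\|v-v'\|_+,\qquad\|p_t\|_+\le\alpha\|\wt M(\theta(v_t)-v_t)\|_+ .
\end{equation}

Let $G=I-\gamma M$ and $\omega=(1-a/2)^{-1}\le2$. Let $\Pi=J^+J$ be the orthogonal projection onto the range of $M$. The nonzero eigenvalues of $\gamma M$ are those of $\gamma HP$. They lie in $[a,1]$, and by \eqref{eq:P} their ratios are at most $2(n/\lambda_0)^2$. By Lemma~\ref{lem:gain} there is $1\le\Gamma\lesssim\ell$ with
\begin{equation}\label{eq:Gamma}
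\sum_{t\ge0}\omega^{t+1}\|\gamma MG^t\|\le\Gamma .
\end{equation}
Also $\|\Pi G^t\|\le\omega^{-t}$. For large $C_0$ we have $\alpha\Gamma\le\xi/100$.

\emph{Step 2: splitting the trajectory.} Define $\bar v_0=0$ and
\[
q_t=\theta(\bar v_t)-\bar v_t,\qquad\bar v_{t+1}=\bar v_t+\gamma Mq_t+\gamma p_t,\qquad j_t=v_t-\bar v_t .
\]
With $\psi_t=\theta(\bar v_{t+1})-\theta(\bar v_t)-\gamma p_t$, direct substitution gives $j_0=0$ and
\begin{equation}\label{eq:split}
j_{t+1}=Gj_t+\gamma M\big(\theta(v_t)-\theta(\bar v_t)+p_t\big),\qquad q_{t+1}=Gq_t+\psi_t .
\end{equation}
Fix a finite horizon $T$. For a sequence $w$ put $|w|_1=\sum_{t\le T}\omega^t\|w_t\|_+$ and $|w|_\infty=\max_{t\le T}\omega^t\|w_t\|_+$.

Let $|\cdot|$ be either norm. Unrolling the first recursion and using \eqref{eq:Gamma} gives $|j|\le\Gamma(\alpha|j|+|p|)$. The vector $\theta(v_t)-v_t$ is within $2\|j_t\|_+$ of $q_t$, so \eqref{eq:alpha} gives $|p|\le\alpha(|\wt Mq|+2|j|)$. Since $\alpha\Gamma\le1/100$, these two inequalities imply
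\begin{equation}\label{eq:jp}
|j|\le2\Gamma|p|,\qquad|p|\le2\alpha|\wt Mq|\le2\alpha\min\{|Mq|,|\Pi q|\}.
\end{equation}

\emph{Step 3: closing the loop.} Let $S=|\gamma Mq|_1$. By \eqref{eq:jp}, $\gamma|p|_1\le2\alpha S$. So the increments of $\bar v$ have $|\cdot|_1$-norm at most $2S$, and $|\psi|_1\le4\alpha S$. Unrolling the second recursion in \eqref{eq:split} gives $S\le\Gamma(\|q_0\|_++4\alpha S)$. Therefore
\[
S\le2\Gamma\|q_0\|_+,\qquad|\psi|_1\le8\alpha\Gamma\|q_0\|_+ .
\]
Since $q_0=J^+g(0)=\Pi q_0$, the same recursion gives
\[
\omega^t\|\Pi q_t-G^tq_0\|_+\le\omega|\psi|_1\le16\alpha\Gamma\|q_0\|_+ .
\]
Thus $|\Pi q|_\infty\le1.16\|q_0\|_+$, and \eqref{eq:jp} yields $|j|_\infty\le5\alpha\Gamma\|q_0\|_+$. None of these bounds depends on $T$.

\emph{Step 4: conclusion.} We have $J^+g(v_t)=\Pi(\theta(v_t)-v_t)$ and $J^+A=GJ^+$. Hence $\|A^tz\|_*\le\omega^{-t}\|z\|_*$ for all $z$, and
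\[
\|g(v_t)-A^tg(0)\|_*\le26\alpha\Gamma\omega^{-t}\|g(0)\|_*\le0.26\,\xi\,\omega^{-t}\|g(0)\|_* .
\]
Lemma~\ref{lem:round}(a) gives $\|g(v)-R(v)\|_*\le0.1\xi\|R(v)\|_*$, and $R(0)=b$. It follows that
\[
\|R(v_t)\|_*\le\tfrac{10}9\cdot1.26\cdot1.1\,\omega^{-t}\|b\|_*\le2\omega^{-t}\|b\|_*,
\]
and then $\|R(v_t)-A^tb\|_*\le(0.2+0.286+0.1)\xi\omega^{-t}\|b\|_*$.

Finally, $\|v_t\|\le2S+|j|_\infty\lesssim\ell b_0/\sqrt{\lambda_0}$. By Lemma~\ref{lem:round}(c), in every round $\|V_k\|\le3\|R(v_t)\|_*\lesssim b_0/\sqrt{\lambda_0}$. For large $C_0$ both are at most $B$, so the extended system is FedAvg.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take $\xi=1$ and $b_0^2=Cn\log(n/\delta)$. By Lemmas~\ref{lem:output} and~\ref{lem:init} (see \eqref{eq:width}), with probability at least $1-\delta$ the initialization is $(B,\beta)$-stable, $\|b\|\le b_0$, and $\frac12H^\infty\preceq H\preceq\frac32H^\infty$. This event does not involve the partition, $K$ or the step sizes. Restricting to diagonal blocks gives $\frac12D^\infty\preceq D\preceq\frac32D^\infty$. So Assumption~\ref{ass} holds.

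Put $W=D^\infty+(\eta K)^{-1}I$. Either $\tau=\eta K$ or $(\eta K)^{-1}\le\tau^{-1}\le\lambda_0$. In both cases \eqref{eq:P} gives $\frac14W\preceq P^{-1}\preceq3W$. Together with $H\preceq ND\preceq NP^{-1}$, this shows that
\[
\lambda_{\min}(HP)\ge\mu/6,\qquad\lambda_{\max}(HP)\le\min\{N,6\nu\}.
\]
So Theorem~\ref{thm:track} applies with $a\ge\gamma\mu/6$, and
\[
\|y-y(t)\|^2\le\|H\|\,\|y-y(t)\|_*^2\le\frac{8\|H\|}{\lambda_0}e^{-at}\|b\|^2\le24\kappa e^{-at}\|b\|^2 .
\]

For \eqref{eq:old}, put $h=\gamma\eta K$. Then $h\|H\|\le\eta K\|D\|\le1/2$. By \eqref{eq:local}, the server moves by $h(J^\top R_0+e)$, where
\[
e=\frac1K\sum_{k<K}\Big(J^\top(R_k-R_0)+\Sum(\bE(v_t,V_k)^\top R_k)\Big).
\]
By \eqref{eq:decay} and \eqref{eq:S2}, $\|e\|\le(2\eta K\|D\|\|H\|^{1/2}+\beta)\|R_0\|\le\sqrt{\lambda_0}\|R_0\|/20$. By \eqref{eq:S1}, Lemma~\ref{lem:step} applies with $F=J$, and gives $\|R(v_{t+1})\|^2\le(1-h\lambda_0)\|R(v_t)\|^2$.
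\end{proof}

\subsection{Random Initialization}

\begin{lemma}\label{lem:output}
We have $\E\|b\|^2\le3n/2$. With probability at least $1-\delta$, $\|b\|^2\le Cn\log(n/\delta)$.
\end{lemma}
\begin{proof}
Each $y(0)_i$ is centered with variance $1/2$. For a standard Gaussian $z$,
\[
\E e^{sa_r\phi(z)}=\E\cosh(s\phi(z))\le\E\cosh(sz)=e^{s^2/2}.
\]
So $y(0)_i$ is $1$-subgaussian, and a union bound over $i$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:init}
Let $B>0$ and $0<\beta^2\le\lambda/\log(en)$. Suppose that
\[
m\ge C\big(\chi B^2\beta^{-6}+n\beta^{-2}\log^2(n/(\beta\delta))\big).
\]
With probability at least $1-\delta$, the initialization is $(B,\beta)$-stable and $\frac12H^\infty\preceq H\preceq\frac32H^\infty$.
\end{lemma}

For our values of $B$ and $\beta$, the width condition follows from
\begin{equation}\label{eq:width}
m\ge C\Big(\frac{\chi b_0^2}{\lambda^4\xi^6}\log^{14}\frac n{\lambda\xi\delta}+\frac n{\lambda\xi^2}\log^6\frac n{\lambda\xi\delta}\Big).
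\end{equation}

\begin{proof}
The matrix $(H^\infty)^{-1/2}H(H^\infty)^{-1/2}$ is an average of $m$ i.i.d.\ positive semidefinite matrices with mean $I$ and norm at most $n/\lambda$. So the bounds on $H$ follow from \eqref{eq:chernoff}. For stability we distinguish the two values of $\chi$. Each event below fails with probability at most $\delta/2$.

\emph{Case $\chi=\|X\|^6$.} This is the counting argument of \cite{os20}. Any $E$ in Definition~\ref{def:stable} satisfies
\[
\|E\|^2\le\|X\|^2\max_i\frac1m\#\{r:|u_r(0)^\top x_i|\le\rho_r\}.
\]
Put $s=\beta^2/(4\|X\|^2)$. By \eqref{eq:chernoff} for diagonal matrices, for every $i$ at most $2sm$ neurons have $|u_r(0)^\top x_i|\le s$. At most $16B^2/s^2\le2sm$ neurons have $\rho_r>s$. Hence $\|E\|\le\beta$.

\emph{Case $\chi=n$.} We first show that the inputs are separated. If $i\ne j$ and $\varphi=\varphi_{ij}\le\pi/2$, then
\[
\lambda\le\frac12-H^\infty_{ij}=\frac{1-\cos\varphi}2+\frac{\varphi\cos\varphi}{2\pi}\le\frac\varphi\pi+\frac\varphi{2\pi}\le\frac\varphi2 .
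\]
So $\varphi_{ij}\ge2\lambda$ for all $i\neq j$. In particular, at most one input makes an angle less than $\lambda$ with $-x_i$. Therefore, for each $i$, all but at most two indices $j$ satisfy $\sin\varphi_{ij}\ge\lambda/2$.

Next we remove the low frequencies from the indicator of a band. Let $\Omega=\sqrt{8\log n}/\lambda$. For $\rho>0$ and $\zeta\sim\mathcal N(0,\rho^{-2})$, put $h_\rho(s)=\E[\cos(\zeta s)\one_{|\zeta|>\Omega}]$. The density of $\zeta$ is at most $\rho/\sqrt{2\pi}$, so
\begin{equation}\label{eq:band}
\one_{|s|\le\rho}\le2e^{-s^2/(2\rho^2)}=2\,\E\cos(\zeta s)\le2\rho\Omega+2h_\rho(s).
\end{equation}
Let $w\sim\mathcal N(0,I)$ and let $\zeta'$ be an independent copy of $\zeta$. Then
\[
\E\,h_\rho(w^\top x_i)h_\rho(w^\top x_j)=\E\Big[e^{-\|\zeta x_i-\zeta'x_j\|^2/2}\one_{|\zeta|,|\zeta'|>\Omega}\Big]\in\Big[0,\ \rho\,e^{-\Omega^2\sin^2\varphi_{ij}/2}\Big].
\]
For the last step, write $\|\zeta x_i-\zeta'x_j\|^2=(\zeta'-\zeta\cos\varphi_{ij})^2+\zeta^2\sin^2\varphi_{ij}$ and integrate over $\zeta'$. In each row, all but two of these entries are at most $\rho/n$. Bounding the norm by the row sums gives
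\[
\|\E\,h_\rho(Xw)h_\rho(Xw)^\top\|\le3\rho,
\]
where $h_\rho$ acts entrywise.

Let $\rho_*=\beta^2/256$, so that $\rho_*\Omega\le1/4$. Let $\mathcal D=\{2^{-j}\rho_*:0\le j\le\lceil\frac12\log_2(n/\rho_*)\rceil\}$ and
\[
U(w)=\sum_{\rho\in\mathcal D}h_\rho(Xw)h_\rho(Xw)^\top .
\]
Then $\|U(w)\|\le n|\mathcal D|$ and $\|\E U(w)\|\le6\rho_*$. By \eqref{eq:chernoff} we may assume $\|\frac1m\sum_rU(u_r(0))\|\le12\rho_*$.

Let $z$ be a unit vector and $|z|$ its entrywise absolute value. For every $w$ and every $\rho\ge0$,
\begin{equation}\label{eq:Y}
\sum_i|z_i|\one_{|w^\top x_i|\le\rho}\le\frac{\sqrt n\,\rho}{\rho_*}+\sqrt{\rho_*}+2\big\||z|\big\|_{U(w)} .
\end{equation}
For $\rho>\rho_*$ this holds because the left side is at most $\sqrt n$. Otherwise, apply \eqref{eq:band} at the least element of $\mathcal D$ that is at least $\rho$. That element is at most $\max\{2\rho,\rho_*\sqrt{\rho_*/n}\}$, which gives \eqref{eq:Y}.

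The $r$-th block of $E^\top z$ has norm at most $m^{-1/2}$ times the left side of \eqref{eq:Y} at $(u_r(0),\rho_r)$. The triangle inequality in $\R^m$ now gives
\[
\|E^\top z\|\le\frac{4B\sqrt n}{\rho_*\sqrt m}+(1+2\sqrt{12})\sqrt{\rho_*}\le\frac\beta2+\frac\beta2 .\qedhere
\]
\end{proof}

\begin{corollary}[The setting of \cite{mosw22}]\label{cor:coupled}
Let $m$ be even, couple the initialization by $u_{2r}(0)=u_{2r-1}(0)$ and $a_{2r}=-a_{2r-1}$, and train the network $\sqrt m\,f$ with local step size $\eta_\loc/m$. Then the conclusions of Theorem~\ref{thm:any} hold for $m\ge C\lambda^{-2}n\log^7(n/(\lambda\delta))$.
\end{corollary}
\begin{proof}
This is the same as training $f$ on the labels $y/\sqrt m$ with step size $\eta_\loc$. Since $y(0)=0$, we may take $b_0^2=n/m$. Every random average in the proof of Lemma~\ref{lem:init} is now an average of $m/2$ independent terms, which affects only $C$. The stated width satisfies \eqref{eq:width} with $\xi=1$.
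\end{proof}

\subsection{Local Steps}\label{app:local}

\begin{lemma}[One round]\label{lem:round}
There is a map $\Theta:\R^{md}\to\R^n$ such that, with $g(v)=b-Jv-\Theta(v)$, the following holds for all $v,v'$ and for the round \eqref{eq:local} started at $v$.
\begin{enumerate}
\item[(a)] $\|\Theta(v)-\Theta(v')\|_*\lesssim\sigma\ell\|v-v'\|_+$ and $\|g(v)-R(v)\|_*\le0.1\xi\|R(v)\|_P$.
\item[(b)] $\Sum(V_K)=J^\top Pg(v)+(I+M)p$, where $\|p\|_+\lesssim L\beta\|Pg(v)\|$.
\item[(c)] $\max_{k\le K}\|V_k\|\le3\|R(v)\|_P$ and $\|R_K\|\lesssim\tau^{-1/2}\|R(v)\|_P$.
\end{enumerate}
\end{lemma}

We compare the round with a \emph{frozen run}, which keeps $\Psi$ but drops $\bE$:
\[
z_0=0,\qquad\wh V_k=\bJ^\top z_k,\qquad\wh R_k=b-Jv-Dz_k-\Psi(v,\wh V_k),\qquad z_{k+1}=z_k+\eta\wh R_k .
\]
Note that $\wh R_0=R_0$. Put $Z=z_{\bar K}$. By \eqref{eq:S1}, \eqref{eq:S2} and Lemma~\ref{lem:step} with $F=\bJ$,
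\begin{equation}\label{eq:decay}
\|R_{k+1}\|\le(1-\eta\lambda_0/2)\|R_k\|,\qquad\|R_k-R_0\|\le2\eta k\|D\|\|R_0\|,
\end{equation}
and the same holds for $\wh R_k$. Solving the recursion for $z_k$ gives
\begin{equation}\label{eq:zk}
z_k=P_k(b-Jv)-\eta\sum_{j<k}Q^{k-1-j}\Psi(v,\wh V_j).
\end{equation}
We define
\[
\Theta(v)=\sum_{k<\bar K}\eta P^{-1}Q^{\bar K-1-k}\Psi(v,\wh V_k),\qquad\text{so that}\quad Z=Pg(v).
\]

\begin{claim}\label{cla:lip}
Lemma~\ref{lem:round}(a) holds, and $\max_{k\le\bar K}\|\wh V_k\|\le2\|R(v)\|_P$.
\end{claim}
\begin{proof}
For $k\le\bar K$ we have $P_kDP_k\preceq P_k\preceq P$, so $\|\bJ^\top P_kz\|\le\|z\|_P$. Lemma~\ref{lem:gain} gives $\sum_j\|\eta DQ^j\|\lesssim\ell$. Using $D\succeq\lambda_0I$ and \eqref{eq:P}, we deduce
\[
\eta\sum_j\|\bJ^\top Q^j\|\lesssim\frac\ell{\sqrt{\lambda_0}},\qquad\sum_{j<\bar K}\|\eta P^{-1}Q^j\|\le\sum_{j<\bar K}\Big(\|\eta DQ^j\|+\frac1{\bar K}\Big)\lesssim\ell .
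\]
Let $\Delta=\max_{k\le\bar K}\|\wh V_k(v)-\wh V_k(v')\|$. By \eqref{eq:zk} and \eqref{eq:S1},
\[
\Delta\le\|v-v'\|_M+O(\sigma\ell)(\|v-v'\|+\Delta),
\]
so $\Delta\le2\|v-v'\|_+$. Hence $\|\Theta(v)-\Theta(v')\|\lesssim\beta\ell\|v-v'\|_+$.

Identity \eqref{eq:zk} remains true if $b-Jv$ is replaced by $R(v)$ and $\Psi(v,\wh V_j)$ by $\Psi(v,\wh V_j)-\Psi(v,0)$. The same argument then gives $\max_k\|\wh V_k\|\le2\|R(v)\|_P$. The matrix weights in $\Theta$ sum to $I$, so
\[
\|g(v)-R(v)\|=\|\Theta(v)-\Psi(v,0)\|\lesssim\beta\ell\|R(v)\|_P .
\]
To finish, use $\|z\|_*\le\sqrt{2/\lambda_0}\|z\|$ and $\sigma\ell\le\xi/C_0^2$.
\end{proof}

The next claim is a discrete and perturbed form of a classical energy estimate for convex gradient flows \cite{b73}.

\begin{claim}[No cancellation]\label{cla:cancel}
We have
\[
\sum_{k<\bar K}(k+1)\eta^2\|\wh R_k\|^2\le4\|Z\|^2,\qquad\eta\sum_{k<\bar K}\|\wh R_k\|\lesssim L\|Z\| .
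\]
If $K>\bar K$, then also $\|R_0\|\le24n\|Z\|$.
\end{claim}
\begin{proof}
Put $\zeta_k=Z-z_k$ and $\psi_k=\Psi(v,\wh V_k)-\Psi(v,\wh V_{\bar K})$. By \eqref{eq:S1}, $\|\psi_k\|\le\beta\|\zeta_k\|_D$. The quadratic function $\Phi(\zeta)=\langle\wh R_{\bar K},\zeta\rangle+\frac12\|\zeta\|_D^2$ has $\nabla\Phi(\zeta_k)=\wh R_k+\psi_k$. Since $\zeta_{k+1}=\zeta_k-\eta\wh R_k$ and $\eta\|D\|\le1/2$,
\begin{align*}
\Phi(\zeta_k)-\Phi(\zeta_{k+1})&\ge\tfrac34\eta\|\wh R_k\|^2-\eta\|\psi_k\|\|\wh R_k\|\ge\tfrac58\eta\|\wh R_k\|^2-2\eta\beta^2\|\zeta_k\|_D^2,\\
\langle\wh R_k,\zeta_k\rangle&=\Phi(\zeta_k)+\tfrac12\|\zeta_k\|_D^2-\langle\psi_k,\zeta_k\rangle\ge\Phi(\zeta_k)+(\tfrac12-\sigma)\|\zeta_k\|_D^2 .
\end{align*}
In the following sums $k<\bar K$. Since $\zeta_{\bar K}=0$, we have $\sum_k\Phi(\zeta_k)=\sum_k(k+1)(\Phi(\zeta_k)-\Phi(\zeta_{k+1}))$. Telescoping $\|\zeta_k\|^2$ therefore gives
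\begin{align*}
\|Z\|^2&=\sum_k\big(2\eta\langle\wh R_k,\zeta_k\rangle-\eta^2\|\wh R_k\|^2\big)\\
&\ge\sum_k\Big(\frac54(k+1)-1\Big)\eta^2\|\wh R_k\|^2+(1-2\sigma-4\tau\beta^2)\,\eta\sum_k\|\zeta_k\|_D^2 .
\end{align*}
The last term is nonnegative, which proves the first inequality.

Let $k_1=\min\{\bar K,\lceil1/(4\eta n)\rceil\}$. By \eqref{eq:decay}, $\frac12\|R_0\|\le\|\wh R_k\|\le\|R_0\|$ for $k<k_1$. The first inequality then gives $\eta k_1\|R_0\|\le6\|Z\|$. Applying Cauchy--Schwarz to the terms with $k\ge k_1$, we get
\[
\eta\sum_{k<\bar K}\|\wh R_k\|\le6\|Z\|+2\|Z\|\sqrt{\log(\bar K/k_1)}\lesssim L\|Z\|,
\]
because $\bar K/k_1\le\max\{1,4n\tau\}\le8nL/\lambda_0$. If $K>\bar K$, then $\tau\ge1$ and so $\eta k_1\ge1/(4n)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}(b) and (c)]
Put
\[
d_k=V_k-\wh V_k,\quad s_k=R_k-\wh R_k,\quad e_k=\eta\bE(v,V_k)^\top R_k,\quad\mathcal A=\eta\sum_{k<\bar K}\|R_k\|,\quad\bar d=\max_{k\le\bar K}\|d_k\| .
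\]
Then $d_{k+1}=d_k+\eta\bJ^\top s_k+e_k$. By \eqref{eq:S1} and \eqref{eq:S2}, $\|s_k+\bJ d_k\|\le\beta\|d_k\|$ and $\sum_{k<\bar K}\|e_k\|\le\beta\mathcal A$. For $k<\bar K$,
\begin{align*}
\|d_{k+1}\|^2-2\langle d_{k+1},e_k\rangle&\le\|d_k+\eta\bJ^\top s_k\|^2\\
&\le\|d_k\|^2-\tfrac32\eta\|s_k\|^2+2\eta\beta\bar d\|s_k\|\le\|d_k\|^2-\eta\|s_k\|^2+2\eta\beta^2\bar d^2 .
\end{align*}
Summing gives $\|d_k\|^2+\eta\sum_{j<k}\|s_j\|^2\le\frac12\bar d^2+2\beta\mathcal A\bar d$ for $k\le\bar K$. Hence
\begin{equation}\label{eq:energy}
\bar d\le4\beta\mathcal A,\qquad\eta\sum_{k<\bar K}\|s_k\|^2\le16\beta^2\mathcal A^2,\qquad\eta\sum_{k<\bar K}\|s_k\|\le4\sqrt\tau\beta\mathcal A\le\frac{\mathcal A}2 .
\end{equation}
The last bound and Claim~\ref{cla:cancel} give $\mathcal A\lesssim L\|Z\|$.

Now consider the steps after $\bar K$, if there are any. Step $k$ changes $V_k$ and $\Sum(V_k)$ by at most $2\eta\sqrt n\|R_k\|$. By \eqref{eq:decay} and Claim~\ref{cla:cancel}, these changes add up to at most
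\begin{equation}\label{eq:tail}
2\sqrt n\cdot\frac2{\lambda_0}e^{-L/2}\cdot24n\|Z\|\le\beta\|Z\|,
\end{equation}
where the inequality holds for large $C_0$.

Let $s=\eta\sum_{k<\bar K}s_k$. Since $\bJ^\top s=d_{\bar K}-\sum_{k<\bar K}e_k$, we have $\|s\|_D\le5\beta\mathcal A$. By \eqref{eq:energy}, $\tau^{-1/2}\|s\|\le4\beta\mathcal A$. So \eqref{eq:P} gives $\|s\|_{P^{-1}}\le9\beta\mathcal A$. By \eqref{eq:S2} and \eqref{eq:tail},
\[
\Sum(V_K)=J^\top Z+J^\top s+e,\qquad\|e\|\le\beta\mathcal A+\beta\|Z\| .
\]
Put $p=(I+M)^{-1}(J^\top s+e)$. Since $\|(I+M)^{-1/2}J^\top P^{1/2}\|\le1$, we get $\|p\|_+\le\|s\|_{P^{-1}}+\|e\|\lesssim L\beta\|Z\|$. This proves (b).

By (a), $\|g(v)\|_P\le2\|R(v)\|_P$. Hence \eqref{eq:P} gives
\[
\|Z\|\le2\min\{\lambda_0^{-1/2},\tau^{1/2}\}\|R(v)\|_P .
\]
By Claim~\ref{cla:lip}, \eqref{eq:energy} and \eqref{eq:tail}, $\|V_k\|\le2\|R(v)\|_P+O(L\beta)\|Z\|\le3\|R(v)\|_P$ for all $k\le K$. Finally, $\|R_k\|$ is nonincreasing, so Claim~\ref{cla:cancel} and \eqref{eq:energy} give
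\[
\frac{\tau^2}2\|R_K\|^2\le\sum_{k<\bar K}(k+1)\eta^2\|R_k\|^2\le8\|Z\|^2+32\tau\beta^2\mathcal A^2\lesssim\|Z\|^2\lesssim\tau\|R(v)\|_P^2 .\qedhere
\]
\end{proof}

\subsection{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:step}
Let $FF^\top\succeq\lambda_0I$ and $0<h\|F\|^2\le1/2$. Let $d=h(F^\top z+e)$ and $z'=z-Fd-\psi$, where $\|e\|\le\sqrt{\lambda_0}\|z\|/20$ and $\|\psi\|\le\sqrt{\lambda_0}\|d\|/20$. Then
\[
\|z'\|^2\le(1-h\lambda_0)\|z\|^2,\qquad\|z'-z\|\le2h\|F\|^2\|z\| .
\]
\end{lemma}
\begin{proof}
Put $s=\|F^\top z\|\ge\sqrt{\lambda_0}\|z\|$. Then $\|d\|\le1.05hs$, $\|z'-z\|\le1.11h\|F\|s$ and $\langle z,z'-z\rangle\le-0.89hs^2$. Hence $\|z'\|^2\le\|z\|^2-(1.78-0.62)hs^2\le\|z\|^2-hs^2$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $F$ be symmetric with nonzero eigenvalues in $[a,a']\subset(0,1]$, and let $\omega=(1-a/2)^{-1}$. Then
\[
\sum_{t\ge0}\omega^{t+1}\|F(I-F)^t\|\le8\big(1+\log_2(a'/a)\big).
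\]
\end{lemma}
\begin{proof}
We have $\omega\le2$, and $\omega(1-s)\le1-s/2$ for $s\in[a,1]$. Cover $[a,a']$ by at most $1+\log_2(a'/a)$ intervals $[s,2s]$ with $a\le s\le1$. The eigenvalues in one interval contribute at most $2\sum_t2s(1-s/2)^t=8$.
\end{proof}

\section{Random Partitions}\label{app:random}

Throughout this appendix $\vartheta=C\log(n/\delta)\ge1$.

\subsection{Technical Claims}

\begin{lemma}\label{lem:partition}
Fix an initialization with $H\succeq\lambda_0I$. With probability at least $1-\delta$ over a random partition,
\begin{equation}\label{eq:source}
\|H^{-1}b\|_D^2\lesssim\vartheta\|b\|^2/\lambda^2,
\end{equation}
and for all $z\in\R^n$ and $V\in(\R^{md})^N$,
\begin{equation}\label{eq:bilinear}
\Big|\Big\langle z,\ \bJ V-\frac1NJ\Sum(V)\Big\rangle\Big|\le\frac14\big(\|z\|+\sqrt\vartheta\|z\|_{H^{-1}}\big)\big(\|\bJ V\|+\sqrt\vartheta\|V\|\big).
\end{equation}
\end{lemma}
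\begin{proof}
Let $g_i^\top$ be the $i$-th row of $J$, so that $\|g_i\|\le1$. Let $c(i)$ be the client of sample $i$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$.

Put $\bar z=H^{-1}b$, which does not depend on the partition. Since $\E D\preceq H/N+I$, we have $\E\|\bar z\|_D^2\le2\|b\|^2/\lambda_0^2$. Changing $c(i)$ changes $\|\bar z\|_D=\|\sum_i\bar z_i\,e_{c(i)}\otimes g_i\|$ by at most $\sqrt2|\bar z_i|$. So Lemma~\ref{lem:mcd} gives \eqref{eq:source} with probability at least $1-\delta/2$.

For \eqref{eq:bilinear}, put $\Sigma=J^\top J$, $\Sigma_c=J_c^\top J_c$ and
\[
\wh g_i=(\Sigma+\vartheta I)^{-1/2}g_i,\qquad\wt g_i=(\Sigma/N+\vartheta I)^{-1/2}g_i .
\]
These vectors lie in the $n$-dimensional range of $J^\top$ and have squared norm at most $1/\vartheta$. Moreover $\sum_i\wh g_i\wh g_i^\top\preceq I$ and $\sum_i\wt g_i\wt g_i^\top\preceq NI$. Consider the sums of independent centered matrices
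\[
Y=\sum_i\wh g_i\Big(\big(e_{c(i)}-\tfrac1N\one\big)\otimes\wt g_i\Big)^\top,\qquad Y_c=\sum_i\big(\one_{c(i)=c}-\tfrac1N\big)\wt g_i\wt g_i^\top .
\]
The vector $e_{c(i)}-\frac1N\one$ has norm at most $1$ and covariance at most $I/N$. So Lemma~\ref{lem:bernstein} applies to each sum with $\mathsf R=\mathsf v=1/\vartheta$, in dimensions at most $nN\le n^2$. With probability at least $1-\delta/2$, we get $\|Y\|\le1/6$ and $\|Y_c\|\le1/2$ for all $c$. The bound on $Y_c$ implies $\Sigma/N+\vartheta I\preceq2(\Sigma_c+\vartheta I)$.

With $w=J^+z$, the left side of \eqref{eq:bilinear} equals
\begin{align*}
\Big|\sum_cw^\top(\Sigma_c-\Sigma/N)V^c\Big|
&\le\|Y\|\,\|w\|_{\Sigma+\vartheta I}\Big(\sum_c\|V^c\|^2_{\Sigma/N+\vartheta I}\Big)^{1/2}\\
&\le\frac{\sqrt2}6\big(\|z\|^2+\vartheta\|z\|_{H^{-1}}^2\big)^{1/2}\big(\|\bJ V\|^2+\vartheta\|V\|^2\big)^{1/2}.\qedhere
\end{align*}
\end{proof}

\begin{claim}[Damping]\label{cla:damp}
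Suppose that Assumption~\ref{ass} and \eqref{eq:bilinear} hold, and that $\gamma=1/N$ and $\tau\ge1$. Then the residuals $R=R(v_t)$ and $R'=R(v_{t+1})$ satisfy
\[
\|R'\|\le\tfrac12\|R\|+C\sqrt\vartheta\,(\|R\|_*+\|R'\|_*).
\]
\end{claim}
\begin{proof}
Let $V=V_K$ and $\Delta=\sqrt\vartheta(\|R\|_*+\|R'\|_*)$. By \eqref{eq:local} and \eqref{eq:S1},
\[
R_K=R-\bJ V-\psi,\qquad R'=R-\tfrac1NJ\Sum(V)-\psi',\qquad\|\psi\|,\|\psi'\|\le\beta\|V\| .
\]
By Lemma~\ref{lem:round}(c), both $\sqrt\vartheta\|V\|$ and $\|R_K\|$ are $O(\Delta)$. Hence $\|\bJ V\|\le\|R\|+O(\Delta)$, and $R'$ is within $O(\Delta)$ of $\bJ V-\frac1NJ\Sum(V)$. Taking $z=R'$ in \eqref{eq:bilinear} gives
\[
\|R'\|^2\le O(\Delta)\|R'\|+\tfrac14(\|R'\|+\Delta)(\|R\|+O(\Delta)).
\]
If $\|R'\|\le\Delta$ there is nothing to prove. Otherwise bound $\|R'\|+\Delta$ by $2\|R'\|$ and divide by $\|R'\|$.
\end{proof}

\subsection{Main Result}

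\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $b_0^2=Cn\log(n/\delta)$ and $\xi^2=\lambda\epsilon/(C_1\vartheta)$, where $C_1$ is a large absolute constant. The assumed width implies \eqref{eq:width}. The partition is independent of the initialization. So, after dividing $\delta$ by $3$, we may assume the conclusions of Lemmas~\ref{lem:output}, \ref{lem:init} and~\ref{lem:partition}. As in the proof of Theorem~\ref{thm:any}, Theorem~\ref{thm:track} applies. Since $\eta K\ge1$ and $L/\lambda_0\ge1$, we have $\tau\ge1$.

By \eqref{eq:P} and \eqref{eq:source}, the vector $z=P^{-1/2}H^{-1}b$ has $\|z\|^2\lesssim\vartheta\|b\|^2/\lambda^2$. We have $J^+b=J^\top P^{1/2}z$, $M=(J^\top P^{1/2})(J^\top P^{1/2})^\top$ and $\|M\|\le N$. So for $t\ge N$,
\[
\|A^tb\|_*^2=\|(I-M/N)^tJ^\top P^{1/2}z\|_+^2\le\max_{0\le s\le N}s(1+s)e^{-2st/N}\|z\|^2\le\frac{2N}t\|z\|^2 .
\]
For $t<N$ we use $\|A^tb\|_*^2\le\|b\|_*^2\le4\|b\|^2/\lambda$ instead. Theorem~\ref{thm:track} now gives, for all $t\ge0$,
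\[
\|y-y(t)\|_*\lesssim\Big(\sqrt{\frac{N\vartheta}{\lambda^2(t+1)}}+\frac\xi{\sqrt\lambda}\Big)\|b\| .
\]
Insert this in Claim~\ref{cla:damp} and unroll the recursion. Since $\sum_{s\le t}2^{s-t}(s+1)^{-1/2}\lesssim(t+1)^{-1/2}$ and $2^{-t}\le(t+1)^{-1/2}$, we obtain
\[
\|y-y(t)\|^2\lesssim\Big(\frac{N\vartheta^2}{\lambda^2(t+1)}+\frac{\xi^2\vartheta}\lambda\Big)\|b\|^2 .
\]
The second term in the parentheses is $\epsilon/C_1$. The theorem follows.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:limit}
Fix the samples, the partition, $K$, $t$, $\eta_\loc\le1/(3\Lambda)$ and $\eta_\glo\le1$. For all sufficiently large $m$, with probability at least $1/4$,
\[
\|y-y(t)\|\ge\tfrac12\|A_\infty^ty\|\qquad\text{and}\qquad\|y-y(0)\|^2\le12n .
\]
\end{lemma}
\begin{proof}
We may assume $A_\infty^ty\ne0$. As $m\to\infty$, condition \eqref{eq:width} allows $\xi$ and $\delta$ to tend to zero, with $b_0^2=Cn\log(n/\delta)$. Then $L\to\infty$, so eventually $\bar K=K$. Also $H\to H^\infty$ in probability, and hence $A\to A_\infty$. By Theorem~\ref{thm:track} and Lemma~\ref{lem:output}, $y-y(t)-A_\infty^tb\to0$ in probability.

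The law of $y(0)$ is symmetric. So with probability at least $1/2$ we have $\langle A_\infty^ty,A_\infty^ty(0)\rangle\le0$, and then $\|A_\infty^tb\|\ge\|A_\infty^ty\|$. Finally, $\Pr[\|b\|^2>12n]\le1/8$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are finitely many partitions and sign vectors. By Lemma~\ref{lem:limit}, it is therefore enough to bound $\|A_\infty^ty\|$ from below. Since $H^\infty\preceq ND^\infty\preceq NP_\infty^{-1}$, the spectrum of $A_\infty$ lies in $[0,1]$.

(i) Let $y$ be an eigenvector of $H^\infty P_\infty$ for its least eigenvalue, scaled so that $\|y\|_\infty=1$. By \eqref{eq:sandwich} this eigenvalue is at most $2\mu$.

(ii) Take $n/q$ clusters of $q$ points each, of the form leading to \eqref{eq:cluster}, in mutually orthogonal subspaces. Then $H^\infty$ is block diagonal with blocks $\frac13I+\frac16\one\one^\top$.

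Call the intersection of a cluster with a set $S_c$ a cell, and call a cell large if it has at least $q/(2N)$ points. By Chebyshev's inequality, a given cell fails to be large with probability at most $4N/q\le1/8$. So with probability at least $1/2$, at least three quarters of the $nN/q$ cells are large. On this event, consider the vectors $z$ that are constant on each large cell, vanish elsewhere, and sum to zero on each cluster. They form a space of dimension at least $(n/q)(3N/4-1)\ge nN/(4q)$, and they satisfy
\[
z^\top H^\infty z=\frac13\|z\|^2,\qquad z^\top P_\infty^{-1}z\ge z^\top D^\infty z\ge\frac q{12N}\|z\|^2 .
\]
By the Courant--Fischer theorem, $H^\infty P_\infty$ has at least $nN/(4q)$ eigenvalues that are at most $4N/q$. The squared Frobenius norm of a matrix is at least the sum of its squared eigenvalues. So for $t\le q/16$,
\[
\|A_\infty^t\|_F^2\ge\frac{nN}{4q}\Big(1-\frac4q\Big)^{2t}\ge\frac{nN}{8q}.
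\]
For random signs $y$, we have $\E\|A_\infty^ty\|^2=\|A_\infty^t\|_F^2$ and $\E\|A_\infty^ty\|^4\le3\|A_\infty^t\|_F^4$. By the Paley--Zygmund inequality, $\|A_\infty^ty\|^2\ge nN/(16q)$ with probability at least $1/12$.

(iii) Take the inputs of \eqref{eq:cluster} and signs with $\sum_iy_i=0$. In both cases we claim that $y^\top P_\infty y\le6N$. In the first case, give each client $n/N$ samples with a common label. Then $D^\infty y=(\frac13+\frac n{6N})y$, and the claim follows from $P_\infty\preceq(D^\infty)^{-1}$. In the second case, some client has at least $n/N$ samples. So $\Lambda\ge n/(6N)$ and $\|P_\infty\|\le\eta K\le6N/n$.

The matrix $A_\infty$ is self-adjoint for the inner product defined by $W=(H^\infty)^{-1}$. We have $\|y\|_W^2=3n$ and $y^\top WA_\infty y=3n-\gamma y^\top P_\infty y\ge3n-6$. Jensen's inequality for the spectral measure of $y$ gives, for $t\le n/8$,
\[
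\|A_\infty^ty\|^2\ge\tfrac13\|A_\infty^ty\|_W^2\ge n(1-2/n)^{2t}\ge n/2 .\qedhere
\]
\end{proof}

\end{document}
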